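\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\RR}{\mathbb R}
\newcommand{\pa}{\partial}
\newcommand{\na}{\nabla}
\newcommand{\La}{\Lambda}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{lem}[Thm]{Lemma}
\newtheorem{cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[Critical SQG with exterior Dirichlet conditions]{Critical SQG with Exterior Dirichlet Conditions: Global Regularity and a Lavrentiev Gap for Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

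\begin{abstract}
We study the critical Surface Quasi-Geostrophic (SQG) equation in a bounded planar domain, with the fractional Laplacian and the Riesz transform given by their singular integrals and the temperature set to zero outside the domain. For Lipschitz domains and smooth compactly supported data of any size, we construct a unique global solution that is classical inside and H\"older continuous up to the boundary. We then consider physics-informed neural networks that satisfy the exterior condition exactly. In smooth domains, for nonnegative data whose flow crosses the boundary, the usual least-squares loss tends to infinity along every sequence of networks converging to the solution. We weight the squared residual by a power of the distance to the boundary and find the power at which this gap closes. The first power is the only one for which, for all data, the loss can be made arbitrarily small and bounds the $L^2$ error linearly. This bound requires no penalty on the network.
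\end{abstract}

\maketitle

\section{Introduction}

Equations driven by singular integrals are often solved by training a neural network to make their residual small \cite{RPK,PLK}. For the periodic critical SQG equation, this procedure was analyzed by Abdo, Hu and Lin \cite{AHL}, who evaluate the singular integrals directly on the network and impose the equation on a box. They showed that the loss can be made arbitrarily small, and they bounded the error in terms of a loss containing a Sobolev penalty on the network. They also proposed extending the theory to singular integral operators with other boundary conditions, such as Dirichlet conditions.

In this paper, we show that the direct Dirichlet version of this method fails, and we determine how to repair it. Let $\Om\subset\RR^2$ be a bounded domain, let $d(x)=\operatorname{dist}(x,\RR^2\setminus\Om)$, and let
\[
\La\phi(x)=\frac1{2\pi}P.V.\int_{\RR^2}\frac{\phi(x)-\phi(x+y)}{|y|^3}\,dy,\qquad
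R\phi(x)=\frac1{2\pi}P.V.\int_{\RR^2}\phi(x+y)\frac{y}{|y|^3}\,dy .
\]
With $R^\perp=(-R_2,R_1)$ and $\psi_0\in C_c^\infty(\Om)$, we consider
\begin{equation}\label{SQG}
\pa_t\psi+u\cdot\na\psi+\La\psi=0\ \text{ in }\Om,\qquad u=R^\perp\psi,\qquad
\psi=0\ \text{ in }\RR^2\setminus\Om,\qquad \psi(0)=\psi_0 .
\end{equation}
The velocity is divergence-free, but in general it crosses $\pa\Om$. We ask four questions.
\begin{enumerate}
\item Does \eqref{SQG} have a global regular solution for large data?
\item How does the solution behave at the boundary?
\item Does minimizing the $L^2$ norm of the residual recover the solution?
\item For which $\beta\ge0$ is the squared residual, weighted by $d^\beta$, a reliable loss?
\end{enumerate}

The answer to the first question is yes in every bounded Lipschitz domain (Theorem \ref{global}). If $\Om$ is smooth, with outward normal $n$, then nonzero nonnegative solutions vanish at positive times like $d^{\gamma+o(1)}$, where
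\begin{equation}\label{gamma}
\gamma(t,x)=\frac12-\frac1\pi\arctan\big(u(t,x)\cdot n(x)\big),\qquad x\in\pa\Om
\end{equation}
(Theorem \ref{bdry}). This exponent governs the last two questions. For a final time $T$, set
\begin{equation}\label{betas}
\beta_-=1-2\min\gamma=\frac2\pi\arctan\max(u\cdot n),\qquad
\beta_+=3-2\max\gamma=2-\frac2\pi\arctan\max(-u\cdot n),
\end{equation}
with extrema taken over $[0,T]\times\pa\Om$. Since $u\cdot n$ has mean zero on $\pa\Om$, we have $0<\beta_-<1<\beta_+<2$ unless $u\cdot n\equiv0$. For smooth domains and networks multiplied by $d$, we prove the following.
\begin{itemize}
\item If $\psi_0\ge0$ and $0\le\beta<\beta_-$, the loss tends to \emph{infinity} along every sequence of networks that converges to $\psi$ in $L^2$ (Theorem \ref{gap}). This covers the usual loss, $\beta=0$, whenever the flow crosses the boundary.
\item If $\beta>\beta_-$, the loss can be made arbitrarily small (Theorem \ref{Q1}).
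\item If $\beta\le1$, the error is at most a constant times the square root of the loss, for every network and without a penalty (Theorem \ref{Q2}). If $u\cdot n\not\equiv0$ and $\beta>\beta_+$, no such bound holds (Theorem \ref{fail}).
\end{itemize}
Both thresholds approach $1$ for large data, so $\beta=1$ is the only exponent that works for all data (Corollary \ref{unique}). The positive results for $\beta=1$ also hold in Lipschitz domains.

Global regularity for critical SQG without boundaries is due to \cite{KNV,CV}, with further proofs in \cite{CoV,CTV}. In bounded domains, the works \cite{CI,SV,CIN} treat the spectral Dirichlet Laplacian, for which the velocity is tangent to the boundary. Interior estimates for the integral operator appear in \cite{NNSW}. We are not aware of an earlier regularity result up to the boundary for \eqref{SQG}. The difficulty is a circular one: the boundary exponent is of the order of the reciprocal of the outflow speed, and the speed is bounded only through that exponent. We break the circle with a barrier whose slope is tied, scale by scale, to the velocity it can generate. The interior part of the argument is a weighted version of the nonlinear maximum principle of \cite{CoV,CTV}.

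The exponent \eqref{gamma} was found by Fern\'andez-Real and Ros-Oton \cite{FR} in a stationary obstacle problem with prescribed drift; see also the discussion in \cite{XZ}. On the approximation side, \cite{ACHY} treats linear equations with the spectral Laplacian and a prescribed tangent drift, and \cite{MXY} builds boundary factors into networks for the integral Laplacian. The estimates for fluid equations in \cite{DJM,BTU,AHL} depend on norms of the network or penalize them. Divergence of a functional along all regular approximations of its minimizer is known as the repulsion property in the Lavrentiev phenomenon \cite{BK}. Distance weights are a known remedy for a related failure of finite elements at reentrant corners \cite{CD}. Here the domain and the data are smooth, and the singularity is created by the flow. Our proof of the gap assumes no bound on the networks. It selects a good boundary point by a covering argument, in the spirit of \cite{CKN}, and then uses blow-up and a Liouville theorem, in the spirit of \cite{RS}.

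Section \ref{S2} fixes the notation. Section \ref{S3} collects the properties of $\La$ near a boundary. Section \ref{S4} establishes the regularity of solutions, and Section \ref{S5} contains the analysis of the neural networks.

\section{Functional Spaces}\label{S2}

Throughout, $\Om$ is a bounded Lipschitz domain and $\Om_T=(0,T)\times\Om$. We write $\|\cdot\|$ for the spatial $L^2$ norm, $\|\cdot\|_T$ for the norm of $L^2(\Om_T)$, and
\[
[g]^2=\|\La^{1/2}g\|^2=\frac1{4\pi}\iint\frac{(g(x)-g(y))^2}{|x-y|^3}\,dx\,dy .
\]
Constants $C,c>0$ may change from line to line. The Lipschitz condition gives
\begin{equation}\label{dens}
|B_r(z)\setminus\Om|\ge cr^2\qquad(z\notin\Om,\ r>0).
\end{equation}
Let $\cO$ be $\Om$, a dilated and translated copy of $\Om$, or a half-plane, and let $d_\cO$ be the distance to its complement. We denote by $\cV(\cO)$ the functions in $H^{1/2}(\RR^2)$ that vanish outside $\cO$. The space $C_c^\infty(\cO)$ is dense in $\cV(\cO)$. Keeping only $y\notin\cO$ in the double integral and using \eqref{dens}, we obtain, with a scale-invariant constant,
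\begin{equation}\label{H1}
\|d_\cO^{-1/2}g\|_{L^2(\cO)}\le C[g],\qquad g\in\cV(\cO).
\end{equation}
We also use the Hardy inequality \cite[\S1.4.4]{Gr}
\begin{equation}\label{H2}
\|d^{-s}g\|_{L^2(\Om)}\le C\|g\|_{H^s(\RR^2)},\qquad 0\le s<\tfrac12 .
\end{equation}

Let $\rho\le\frac12$ be a regularized distance \cite[Chapter VI]{St}: $\rho\asymp d$ on $\RR^2$, and $|\na^k\rho|\le C_kd^{1-k}$ in $\Om$. Fix a smooth nondecreasing $m$ with $m=1$ on $[0,\frac12]$ and $m(s)=s$ for $s\ge2$. For $0<\eps<\frac14$, the function $\rho_\eps=\eps\, m(\rho/\eps)$ is smooth on $\RR^2$, equals $\eps$ outside $\Om$, and satisfies
\[
\eps\le\rho_\eps\le\tfrac12,\qquad \rho_\eps\asymp d+\eps,\qquad|\na\rho_\eps|\le C,\qquad|\na^2\rho_\eps|\le C/\rho_\eps .
\]
We fix a smooth $\eta:[0,\infty)\to[0,1]$ with $\eta=0$ on $[0,1]$ and $\eta=1$ on $[2,\infty)$, and put $\eta_\delta=\eta(\rho/\delta)$.

For $0<\kappa\le1$, let $X^\kappa$ be the set of continuous functions $\phi$ on $[0,T]\times\RR^2$ that vanish for $x\notin\Om$, are locally Lipschitz in $[0,T]\times\Om$, and satisfy
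\[
|\phi|+d\,|\na_{t,x}\phi|\le C_\phi\, d^\kappa .
\]
Put $X=\bigcup_\kappa X^\kappa$. Each $\phi\in X$ is H\"older continuous, and $\phi(t)\in W^{1,p}(\RR^2)$ for some $p>1$. Hence $R\phi$ is bounded and $\La\phi=-R\cdot\na\phi\in L^p$. Mollification gives $\int\phi\La\phi=[\phi]^2<\infty$, and $\int\phi\,v\cdot\na\phi=0$ for bounded divergence-free $v$. These facts justify the energy identities for elements of $X$.

Finally, we use the following estimate of Silvestre \cite[Theorem 1.1]{Si}. Let $0<\sigma<1$, and let $g$ be a bounded solution of $\pa_tg+b\cdot\na g+\La g=F$ in $[-1,0]\times B_1$. Then
\begin{equation}\label{Sch}
\|g\|_{L^\infty([-\frac12,0];C^{1,\sigma}(B_{1/2}))}\le C\big(\|g\|_{L^\infty([-1,0]\times\RR^2)}+\|F\|_{L^\infty([-1,0];C^\sigma(B_1))}\big),
\end{equation}
where $C$ depends on $\sigma$ and on $\|b\|_{L^\infty([-1,0];C^\sigma(B_1))}$.

\section{Properties of the Operator $\La$ Near a Boundary}\label{S3}

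For $\lambda>0$, let $\chi_\lambda(x)=(1+|x|^2/\lambda^2)^{-3/4}$. We recall the classical one-dimensional identity
\begin{equation}\label{power}
\La x_+^z=z\cot(\pi z)\,x^{z-1},\qquad x>0,\quad|\operatorname{Re}z|<1 .
\end{equation}

\begin{Thm}\label{ops}
The following properties hold.
\begin{enumerate}[label=\textbf{(P\arabic*)}]
\item\label{P1} There are $c_0>0$ and $e_0\in(0,\frac12)$, depending only on $\Om$, with this property. If $\omega$ is smooth, positive and concave on $(0,1]$ and $0\le r\omega'\le e_0\omega$, then $\Theta=\omega(\rho_\eps)$ satisfies
\[
\La\Theta\ge c_0\,\frac{\Theta-2\omega(\eps)}{\rho_\eps}\qquad\text{on }\RR^2 .
\]
\item\label{P2} Suppose $\Om$ is smooth. Let $\tilde d$ be smooth and positive in $\Om$, and equal to $d$ near $\pa\Om$ and outside $\Om$. For $0<\kappa<1$, we have $d^{1-\kappa}\La\tilde d^\kappa\to\kappa\cot\pi\kappa$ uniformly as $d\to0^+$.
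\item\label{P3} $\|\chi_\lambda\La g-\La(\chi_\lambda g)\|\le C\lambda^{-1}\|\chi_\lambda g\|$.
\item\label{P4} If $\|v\|_{L^2(B_\mu)}\le\eps\mu$ for all $\mu\ge\lambda$, then $\int|v|\,|\na\log\chi_\lambda|\,G^2\le C\eps\big([G]^2+\lambda^{-1}\|G\|^2\big)$.
\end{enumerate}
\end{Thm}

\begin{proof}
\ref{P1}: Fix $x$ and put $r=\rho_\eps(x)$. For $|y|<r$, concavity gives
\[
\Theta(x+y)-\Theta(x)\le\omega'(r)\big(\na\rho_\eps(x)\cdot y+C|y|^2/r\big).
\]
For $|y|\ge r$, we have $\rho_\eps(x+y)\le C|y|$, so $\Theta(x+y)\le\Theta(x)(C|y|/r)^{e_0}$. If $x+y\notin\Om$, then $\Theta(x+y)=\omega(\eps)\le\Theta(x)$. Integrating these bounds, we get
\[
\La\Theta(x)\ge\frac{\Theta(x)-\omega(\eps)}{2\pi}\int_{|y|\ge r,\ x+y\notin\Om}\frac{dy}{|y|^3}-\frac{Ce_0\Theta(x)}r .
\]
Since $d(x)\le Cr$, \eqref{dens} bounds the integral below by $4\pi c_0/r$ for some $c_0>0$. We choose $e_0$ with $Ce_0\le c_0$.

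\smallskip\noindent\ref{P2}: As $x$ tends to $x_0\in\pa\Om$, the functions $y\mapsto\tilde d(x+d(x)y)/d(x)$ converge to $(1-n(x_0)\cdot y)_+$, locally uniformly and in $C^2(B_{1/2})$. They are bounded by $C(1+|y|)$. The claim follows from dominated convergence and \eqref{power}.

\smallskip\noindent\ref{P3}: By scaling, take $\lambda=1$ and write $\chi=\chi_1$. As an operator acting on $\chi g$, the left side has kernel $(1-\chi(x)/\chi(y))/(2\pi|x-y|^3)$. For $|x-y|<1$, Taylor's formula writes this as $\na\log\chi(x)$ times a truncated Riesz kernel, plus $O(|x-y|^{-1})$. For $|x-y|\ge1$, it is bounded by $C|x-y|^{-3}+C\chi(x)\chi(y)$, as one sees by separating the case $1+|y|>4(1+|x|)$. Since $\chi\in L^2$, each piece is bounded on $L^2$.

\smallskip\noindent\ref{P4}: Let $E_0=B_\lambda$ and $E_k=B_{2^k\lambda}\setminus B_{2^{k-1}\lambda}$. On $E_k$ we have $|\na\log\chi_\lambda|\le C(2^k\lambda)^{-1}$. The integral is therefore at most $C\eps\sum_k\|G\|^2_{L^4(E_k)}$. We apply the scaled embedding $H^{1/2}(E_k)\subset L^4(E_k)$ and sum.
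\end{proof}

\begin{rem}\label{energy}
Suppose $\Phi$ vanishes outside $\cO$ and solves $\pa_t\Phi+(v'+v'')\cdot\na\Phi+\La\Phi=F$ in $\cO$. Assume that $v'+v''$ is divergence-free, $v'$ is bounded, and $v''$ satisfies the hypothesis of \ref{P4} with $\eps$ small. Testing the equation for $G=\chi_\lambda\Phi$ with $G$, and using \ref{P3}, \ref{P4} and \eqref{H1}, we get
\[
\frac d{dt}\|G\|^2+[G]^2\le\frac C\lambda\|G\|^2+C\int_\cO\chi_\lambda^2\,d_\cO F^2 .
\]
Integrating from a suitable time in $(-(k+1)\lambda,-k\lambda)$ yields, for $k\ge1$,
\begin{equation}\label{Cacc}
\sup_{-k\lambda\le t\le0}\|G\|^2+\int_{-k\lambda}^0[G]^2\,dt\le C_k\int_{-(k+1)\lambda}^0\Big(\frac{\|G\|^2}\lambda+\int_\cO\chi_\lambda^2\,d_\cO F^2\Big)dt .
\end{equation}
\end{rem}

Next, we classify solutions in the half-plane $H=\{x_1>0\}$. We write $Q_\lambda=(-\lambda,0)\times B_\lambda$.

\begin{Thm}\label{Liou}
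Let $b\in\RR^2$, and define $\gamma\in(0,1)$ by $\cot\pi\gamma=-b_1$. Let $\Phi$ be a distributional solution of $\pa_t\Phi+b\cdot\na\Phi+\La\Phi=0$ in $(-\infty,0)\times H$. Suppose that for some $p<3$ and all $\lambda\ge1$,
\begin{equation}\label{growth}
\chi_\lambda\Phi\in L^2(-\lambda,0;\cV(H)),\qquad\operatorname*{ess\,sup}_{-\lambda<t<0}\|\chi_\lambda\Phi(t)\|^2\le C\lambda^p .
\end{equation}
Then $\Phi$ is a constant multiple of $(x_1)_+^\gamma$.
\end{Thm}

\begin{proof}
\step{Step 1. Reduction to one variable.} Let $G=\chi_\lambda\Phi$ and $\|g\|_*^2=[g]^2+\lambda^{-1}\|g\|^2$. By the equation and \ref{P3},
\[
|\langle\pa_tG,g\rangle|\le C\|G\|_*\|g\|_*,\qquad g\in\cV(H).
\]
This justifies the energy identity, and \eqref{Cacc} gives $\int_{-3\lambda}^0\|G\|_*^2\le C\lambda^p$.

For $0<h\le1$, let $D\Phi$ be either $\Phi(t-h,x)-\Phi(t,x)$ or $\Phi(t,x+he_2)-\Phi(t,x)$. In the first case we use
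\[
\|DG(t)\|^2\le C\|DG(t)\|_*\int_{t-h}^t\|G(s)\|_*\,ds .
\]
In the second we use $\|DG\|^2\le C[G]^2$ and $\|\chi_\lambda D\Phi-DG\|\le C\lambda^{-1}\|G\|$. In both cases,
\[
\int_{-2\lambda}^0\|\chi_\lambda D\Phi\|^2\,dt\le C\lambda^p .
\]
Since $D\Phi$ solves the same equation, \eqref{Cacc} shows that it satisfies \eqref{growth} with $p-1$ in place of $p$. After three differences the exponent is negative, so all third differences vanish.

Thus $\Phi$ is a polynomial in $(t,x_2)$ with coefficients depending on $x_1$. If this polynomial were not constant, we would have $\iint_{Q_\lambda}\Phi^2\ge c\lambda^4$ for large $\lambda$. But \eqref{growth} bounds this integral by $C\lambda^{p+1}$. Hence $\Phi=\Phi(x_1)$. By \eqref{H1} and \eqref{growth},
\begin{equation}\label{1d}
\int_0^1\frac{\Phi^2}x\,dx<\infty,\qquad\int_0^\lambda\Phi^2\,dx\le C\lambda^{p-1}\quad(\lambda\ge1).
\end{equation}
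Moreover, $\int_0^\infty\Phi\,\mathcal T\zeta=0$ for $\zeta\in C_c^\infty(0,\infty)$, where $\mathcal T=\La+\cot(\pi\gamma)\pa_x$.

\step{Step 2. The one-dimensional problem.} By \eqref{power},
\[
\mathcal Tx_+^{-z}=M(z)x^{-z-1},\qquad M(z)=z(\cot\pi z-\cot\pi\gamma).
\]
Fix $0<a<\min(1-\gamma,\frac14)$. On the strip $-a\le\operatorname{Re}z\le1-a$, the function $M$ is holomorphic, $|M(z)|\asymp|z|$ at infinity, and its only zero is the simple zero $z=\gamma$.

Let $h\in C_c^\infty(0,\infty)$ satisfy $\int hx^\gamma\,dx=0$, and put $\hat h(z)=\int hx^z\,dx$. Then $\hat h/M$ is holomorphic and rapidly decreasing on the strip. Consequently,
\[
\zeta(x)=\frac1{2\pi i}\int_{\operatorname{Re}z=0}\frac{\hat h(z)}{M(z)}x^{-z}\,dz
\]
satisfies $\mathcal T\zeta=h$ and $|(x\pa_x)^k\zeta|\le C_k\min(x^a,x^{a-1})$ for all $k$.

Cut $\zeta$ off smoothly in the variable $\log x$ to obtain $\zeta_j\in C_c^\infty(0,\infty)$ with the same bounds. Their Mellin representations on the lines $\operatorname{Re}z=-a/2$ and $\operatorname{Re}z=1-2a$ give
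\[
|\mathcal T\zeta_j|\le C\min(x^{a/2-1},x^{2a-2}).
\]
By \eqref{1d}, this majorant is integrable against $|\Phi|$. Since $\mathcal T\zeta_j\to h$ pointwise, we get $\int\Phi h=0$. This holds for every test function $h$ orthogonal to $x^\gamma$, so $\Phi$ is a multiple of $x^\gamma$.
\end{proof}

\section{Regularity of Solutions to the SQG Equation}\label{S4}

\begin{Thm}\label{global}
Let $\Om$ be a bounded Lipschitz domain and $\psi_0\in C_c^\infty(\Om)$. Then \eqref{SQG} has a global solution $\psi$, which on each interval $[0,T]$ is the only solution in $X$. It is $C^1$ in $[0,\infty)\times\Om$, and $u$ is continuous on $[0,\infty)\times\RR^2$. There are $\kappa_0,\sigma\in(0,1)$, depending only on $\Om$ and $\psi_0$, such that the following hold.
\begin{enumerate}[label=\textbf{(R\arabic*)}]
\item\label{R1} Uniformly in $t\ge0$, we have $\|u(t)\|_{C^\sigma(\RR^2)}\le C$ and $|\psi|\le Cd^{\kappa_0}$.
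\item\label{R2} Let $0<\kappa<1$. If $|\psi|\le C'd^\kappa$ on $\Om_T$, then on $\Om_T$
\[
|\na_{t,x}\psi|+|\La\psi|+d^\sigma[\na\psi(t)]_{C^\sigma(B_{d/8}(x))}\le Cd^{\kappa-1},
\]
with $C$ depending on $T$ only through $C'$. If the hypothesis holds near a point of $(0,T)\times\pa\Om$, so does the conclusion.
\end{enumerate}
\end{Thm}

\begin{proof}
We approximate the exterior condition by absorption. For $V\in C_b^\infty(\RR^2)$ with $0\le V\le2c_0/\rho_\eps$, consider
\begin{equation}\label{abs}
\pa_t\varphi+v\cdot\na\varphi+\La\varphi+V\varphi=0\ \text{ in }\RR^2,\qquad v=R^\perp\varphi,\qquad\varphi(0)=\psi_0 .
\end{equation}
The standard energy method gives a local solution lying in every $H^k$. It continues as long as $\na\varphi$ and $\na v$ stay bounded, and it obeys $|\varphi|\le\|\psi_0\|_{L^\infty}$ and $\|\varphi\|\le\|\psi_0\|$.

\step{Step 1. An interior estimate.} We claim that there are $\alpha\in(0,\frac14]$ and $K$, depending only on $\Om$ and $\psi_0$, such that, as long as $|v|\le U$ with $U\ge1$,
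\begin{equation}\label{int}
|\varphi(t,x+h)-\varphi(t,x)|\le KU\big(|h|/\rho_\eps(x)\big)^\alpha .
\end{equation}
In this step the constants $C,c$ do not depend on $\alpha,K,U,\eps$. Write $\delta_hg=g(\cdot+h)-g$ and $q=\delta_h\varphi$, and let
\[
\mathcal D=\frac1{2\pi}\int\frac{(q(x)-q(x+y))^2}{|y|^3}\,dy .
\]
Then
\begin{equation}\label{qeq}
(\pa_t+v\cdot\na_x+\delta_hv\cdot\na_h+\La)q^2+\mathcal D=-2q\,\delta_h(V\varphi).
\end{equation}
The quantity $|q|\rho_\eps(x)^\alpha|h|^{-\alpha}$ is initially less than $K$ if $K$ is large. It tends to zero as $h\to0$ and as $|x|+|h|\to\infty$. Suppose it first reaches $KU$ at $(t,x,h)$, and put $r=\rho_\eps(x)$. Since $q$ is bounded, taking $K$ large makes $|h|/r$ so small that $|h|\le r$ and $\rho_\eps(x+h)\ge r/2$. At this point
\[
\pa_tq^2\ge0,\qquad|\na_xq^2|\le C/r,\qquad|\na_hq^2|=2\alpha q^2/|h|,\qquad\La q^2\ge-C/r .
\]
For the last bound, we use $q^2(y)\le q^2(x)(r/\rho_\eps(y))^{2\alpha}$ when $|y-x|\le cr$, and the boundedness of $q$ elsewhere. Thus \eqref{qeq} gives
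\begin{equation}\label{Dup}
\mathcal D\le2\alpha q^2|\delta_hv|/|h|+CU/r .
\end{equation}
As in \cite{CoV,CTV}, we split the kernels with the cutoff $\eta(|y|/\ell)$ and move $\delta_h$ onto the kernel in the outer part. For every $\ell>0$, this gives
\[
\mathcal D\ge\frac{cq^2}\ell-\frac{C|q||h|}{\ell^2},\qquad|\delta_hv|\le C\sqrt{\ell\mathcal D}+\frac{C|h|}\ell ,
\]
where the inner part of $\delta_hv$ is estimated by the Cauchy--Schwarz inequality. Take $\ell$ to be a large constant times $|h|/|q|$. Then $\mathcal D\ge c|q|^3/|h|$ and $q^2|\delta_hv|/|h|\le C\mathcal D$. For small $\alpha$, \eqref{Dup} therefore yields
\[
(KU)^3\le(KU)^3(|h|/r)^{3\alpha-1}=r|q|^3/|h|\le CU .
\]
This is false for large $K$, which proves \eqref{int}.

\step{Step 2. The barrier.} Choose $\omega_1$ with $|\psi_0|<\omega_1\rho_\eps$ for all $\eps$. Choose $c_1>0$ with $c_1|\na\rho_\eps|\le c_0/2$. Let $C_1$ be the constant, depending only on $\Om$, that appears in \eqref{vel} below. For a large parameter $U_0$, put
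\[
U=U_0e^{C_1\omega_1/c_1}.
\]
Let $Y:(0,1]\to[U_0,U)$ solve $-rY'=c_1\log(U/Y)$ with $Y(1)=U_0$, and set $\omega=\frac{c_1}{C_1}\log(U/Y)$. Then $\omega(1)=\omega_1$, and
\begin{equation}\label{profile}
Y(r)=U_0+C_1\int_r^1\frac{\omega(s)}s\,ds,\qquad r\omega'(r)=\frac{c_1\,\omega(r)}{Y(r)} .
\end{equation}
We also have $r(\log\omega')'=(c_1+C_1\omega)/Y-1$. So for large $U_0$, the function $\omega$ satisfies the hypotheses of \ref{P1}, and
\[
\omega_1r\le\omega(r)\le\omega_1r^{\kappa_0},\qquad\kappa_0=c_1/U .
\]
We set $\Theta=\omega(\rho_\eps)$ and take $V=2c_0\,\omega(\eps)/(\rho_\eps\Theta)$ in \eqref{abs}. By \ref{P1},
\begin{equation}\label{super}
\La\Theta+V\Theta\ge c_0\Theta/\rho_\eps .
\end{equation}

\step{Step 3. Closing the estimates.} For large $U_0$, the bounds $|v|\le U$ and $|\varphi|\le\Theta$ hold strictly at $t=0$. Suppose they hold on some time interval. Fix $x$, put $r=\rho_\eps(x)$, and split the integral defining $v(x)$ into three parts. For $|y|<r$ we use \eqref{int} and the $L^\infty$ bound. For $r\le|y|\le1$ we use $\Theta(x+y)\le C\omega(|y|)$, which follows from concavity. For $|y|>1$ we use the $L^2$ bound. The result is
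\begin{equation}\label{vel}
|v(x)|\le C_2\log(2+U)+C_1\int_r^1\frac{\omega(s)}s\,ds,
\end{equation}
where $C_2$ depends only on $\Om$ and $\psi_0$. As $U$ is a fixed multiple of $U_0$, we can now fix $U_0$ so large that $C_2\log(2+U)\le U_0-1$. Then \eqref{profile} gives
\[
|v|\le Y(\rho_\eps)-1<U-1,\qquad|v\cdot\na\Theta|\le\frac{c_0\Theta}{2\rho_\eps} .
\]
At a point where $\pm\varphi$ touches $\Theta$, equation \eqref{abs} would give $v\cdot\na\Theta+\La\Theta+V\Theta\le0$. This contradicts \eqref{super}. Since $\varphi$ decays at infinity and $\Theta\ge\omega(\eps)$, both bounds hold with a margin. They therefore persist throughout the lifespan of $\varphi$.

\step{Step 4. Passage to the limit.} We now have
\[
|\delta_h\varphi|\le C\min\big\{(|h|/\rho_\eps)^\alpha,\ (\rho_\eps+|h|)^{\kappa_0}\big\}\le C|h|^\sigma,\qquad\sigma=\tfrac12\min(\alpha,\kappa_0),
\]
using the first bound when $|h|\le\rho_\eps^2$ and the second otherwise. Thus $\varphi$ and $v$ are bounded in $C^\sigma(\RR^2)$, uniformly in $t$ and $\eps$.

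To apply \eqref{Sch} near $t=0$, we extend $\varphi$ to $t<0$ by $\psi_0+t\pa_t\varphi(0)$, and $v$ by $v(0)$. This adds a smooth right-hand side, bounded uniformly in $\eps$. For fixed $\eps$, \eqref{Sch} then bounds $\varphi$ in $C^{1,\sigma}(\RR^2)$, so $\varphi$ is global.

On compact subsets of $\Om$, we have $V\to0$ in $C^1$ because $\omega(\eps)\to0$. The $C^{1,\sigma}$ bounds, and hence the bounds on $\pa_t\varphi$, are therefore uniform there. Together with $|\varphi|\le C(d+\eps)^{\kappa_0}$, this gives a subsequence converging uniformly on each $[0,T]\times\RR^2$. The velocities converge uniformly too, by the $C^\sigma$ and $L^2$ bounds. The limit $\psi$ is a classical solution of \eqref{SQG} satisfying \ref{R1}.

For \ref{R2}, let $r=d(x)/4$. Cut $\psi$ off outside $B_{2r}(x)$, move the remainder to the right-hand side, rescale by $r$, and apply \eqref{Sch}. With the same extension to negative times, we obtain
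\[
r|\na\psi(t,x)|+r^{1+\sigma}[\na\psi(t)]_{C^\sigma(B_{r/2}(x))}\le Cr+C\sup_{(t-r)_+\le s\le t}\ \sup_{y}\frac{|\psi(s,y)|}{(1+|x-y|/r)^\kappa}.
\]
Under either hypothesis of \ref{R2}, the right side is at most $Cr^\kappa$. The bound on $\La\psi$ follows by splitting its integral at $|y|=r/2$, and the equation then bounds $\pa_t\psi$. In particular, $\psi\in X^{\kappa_0}$. Uniqueness follows from Theorem \ref{Q2} below, whose proof uses only these properties of $\psi$.
\end{proof}

We turn to smooth domains. Let $L=\pa_t+u\cdot\na+\La$ and $L^*=-\pa_t-u\cdot\na+\La$. By \eqref{gamma}, $u\cdot n=\cot\pi\gamma$. So \ref{P2} shows that, as $(t,x)\to z\in[0,T]\times\pa\Om$ from inside,
\begin{equation}\label{indicial}
d^{1-\kappa}L\tilde d^\kappa\to\kappa\big(\cot\pi\kappa-\cot\pi\gamma(z)\big),\qquad
d^{1-\kappa}L^*\tilde d^\kappa\to\kappa\big(\cot\pi\kappa+\cot\pi\gamma(z)\big).
\end{equation}

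\begin{Thm}\label{bdry}
Let $\Om$ be smooth, $z_0\in(0,T)\times\pa\Om$, and $0<\kappa<1$.
\begin{enumerate}[label=\textbf{(B\arabic*)}]
\item\label{B1} If $\kappa<\min\gamma$, then $|\psi|\le Cd^\kappa$ on $\Om_T$.
\item\label{B2} If $\kappa<\gamma(z_0)$, then $|\psi|\le Cd^\kappa$ near $z_0$.
\item\label{B3} If $\kappa>\gamma(z_0)$, $\psi_0\ge0$ and $\psi_0\not\equiv0$, then $\psi\ge cd^\kappa$ near $z_0$.
\end{enumerate}
\end{Thm}

\begin{proof}
We use the comparison principle: if $Lg\le0$ classically in a relatively open set $O\subset(0,T]\times\Om$, and $g\le0$ on the rest of $[0,T]\times\RR^2$, then $g\le0$. Indeed, $Lg>0$ at a positive maximum.

\smallskip\noindent\ref{B1}: By \eqref{indicial}, $L\tilde d^\kappa>0$ in $O=(0,T]\times\{0<d<\delta\}$ for small $\delta$. Compare $\pm\psi$ with $C\tilde d^\kappa$.

\smallskip\noindent\ref{B2}: Let $N$ be a small neighborhood of $z_0$. Let $0\le\zeta\le1$ be smooth, zero near $z_0$, and equal to one outside $N$. In $N\cap\Om_T$ we have $L\tilde d^\kappa\ge cd^{\kappa-1}$ and $|L\zeta|\le C$. Thus $L(\tilde d^\kappa+\zeta)>0$ in $O=N\cap\{0<d<\delta\}$ for small $\delta$. Compare $\pm\psi$ with $C(\tilde d^\kappa+\zeta)$.

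\smallskip\noindent\ref{B3}: Comparison gives $\psi\ge0$. Choose a closed ball $\bar B_r(y)$ on which $\psi_0>0$, and put $g=(r^2-|x-y|^2)_+^2$. On the boundary of this ball, $\na g=0$ and $\La g<0$. Hence $L(e^{-\mu t}g)\le0$ in the ball for large $\mu$, and $\psi\ge ce^{-\mu t}g$. In particular, $\psi(t)\not\equiv0$ for all $t$. At an interior zero with $t>0$ we would then have $L\psi<0$. So $\psi>0$ in $(0,T]\times\Om$.

Take $N,\zeta,O$ as above. This time $L\tilde d^\kappa\le-cd^{\kappa-1}$ in $N\cap\Om_T$. Thus $g=\tilde d^\kappa-(\max\tilde d^\kappa)\zeta$ satisfies $Lg<0$ in $O$ for small $\delta$. It is nonpositive outside $N$ and outside $\Om$, while $\psi\ge c>0$ on $N\cap\{d\ge\delta\}$. Comparison gives $\psi\ge cg$.
\end{proof}

\section{Applications to Physics-Informed Neural Networks}\label{S5}

\subsection{Residuals and Errors}
Let $N_\theta(t,x)$ range over all feedforward \texttt{tanh} networks. We impose the exterior condition through the ansatz $\psi_\theta=d\,N_\theta\in X^1$. For $\phi\in X$, the \emph{PDE residual} is
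\[
\cR[\phi]=\pa_t\phi+R^\perp\phi\cdot\na\phi+\La\phi\qquad\text{in }\Om_T .
\]
For $\beta\ge0$, the \emph{generalization error} and the \emph{total error} are given by
\[
\cE_G[\beta;\phi]^2=\int_0^T\!\!\int_\Om d^\beta\,|\cR[\phi]|^2\,dx\,dt+\|\phi(0)-\psi_0\|^2,\qquad\cE[\phi]=\|\phi-\psi\|_T .
\]
The loss is $\cE_G^2$, and the usual choice is $\beta=0$. The two questions of \cite{AHL} become the following.
\begin{enumerate}[label=\textbf{Q\arabic*}]
\item: Is $\inf_\theta\cE_G[\beta;\psi_\theta]=0$? (Theorems \ref{Q1} and \ref{gap}.)
\item: Is there a constant $C$ with $\cE[\psi_\theta]\le C\cE_G[\beta;\psi_\theta]$ for all $\theta$? (Theorems \ref{Q2} and \ref{fail}.)
\end{enumerate}

\subsection{Error Estimates}

\begin{Thm}\label{Q2}
Let $\Om$ be Lipschitz and $0\le\beta\le1$. For all $\phi\in X$,
\[
\cE[\phi]^2+\sup_{0\le t\le T}\|\phi-\psi\|^2+\int_0^T[\phi-\psi]^2\,dt\le C\,\cE_G[\beta;\phi]^2 ,
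\]
where $C$ depends only on $\Om$ and $\psi_0$. In particular, it does not depend on $T$ or $\phi$.
\end{Thm}

\begin{proof}
Since $d$ is bounded, it suffices to take $\beta=1$. Put $s=(1-\kappa_0)/2$ and $\mathfrak m(t)=\|d^{1-\kappa_0/2}\na\psi(t)\|_{L^\infty(\Om)}$. By \eqref{H2},
\begin{equation}\label{lower}
\|d^{1/2}R^\perp g\cdot\na\psi\|\le C\mathfrak m(t)\|g\|_{H^s}\le C\mathfrak m(t)\|g\|^{1-2s}[g]^{2s},\qquad g\in\cV(\Om).
\end{equation}
By \ref{R2}, $\mathfrak m$ is bounded. Moreover, $\mathfrak m(t)\to0$ as $t\to\infty$. Indeed, $d^{1-\kappa_0/2}|\na\psi|\le Cd^{\kappa_0/2}$ near the boundary. In the interior, we interpolate between the $C^{1,\sigma}$ bound and the exponential decay of $\|\psi(t)\|$, which follows from the energy identity and \eqref{H1}.

The difference $w=\phi-\psi$ and the residual $f=\cR[\phi]$ satisfy
\[
\pa_tw+R^\perp\phi\cdot\na w+\La w=f-R^\perp w\cdot\na\psi\qquad\text{in }\Om .
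\]
Since $w$ vanishes outside $\Om$, the transport term has zero integral against $w$. Therefore, by \eqref{H1} and \eqref{lower},
\begin{equation}\label{rel}
\frac12\frac d{dt}\|w\|^2+[w]^2\le\int_\Om fw\,dx+C\mathfrak m(t)\|w\|^{1-2s}[w]^{1+2s}.
\end{equation}
We have $\int fw\le C\|d^{1/2}f\|[w]$. The last term in \eqref{rel} is always at most $\frac14[w]^2+C\|w\|^2$. As $\|w\|\le C[w]$, it is at most $\frac14[w]^2$ after some time $t_1$ depending only on $\Om$ and $\psi_0$. Gronwall's inequality finishes the proof.
\end{proof}

\begin{lem}\label{approx}
Suppose $|\psi|\le Cd^\kappa$ on $\Om_T$, where $0<\kappa<1$, and let $\beta\ge0$ satisfy $\beta>1-2\kappa$. For each $w\in C_c^\infty((0,T]\times\Om)$, there are networks $\psi_{\theta_j}$ with one hidden layer such that
\[
\|\psi_{\theta_j}-(\psi+w)\|_T\to0,\qquad\cE_G[\beta;\psi_{\theta_j}]\to\cE_G[\beta;\psi+w].
\]
\end{lem}

\begin{proof}
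Let $\phi_\delta=\eta_\delta\psi+w$. These functions satisfy the bounds of \ref{R2} uniformly in $\delta$, and they converge to $\psi+w$ in $C^{\kappa/2}$. So their velocities converge uniformly, $\cR[\phi_\delta]\to\cR[\psi+w]$ pointwise, and $|\cR[\phi_\delta]|\le Cd^{\kappa-1}$. Since $d^{\beta+2\kappa-2}$ is integrable, the losses converge.

For fixed $\delta$, the function $\phi_\delta/d$ is Lipschitz. It is therefore a limit in $W^{1,4}(\Om_T)$ of smooth functions, and hence of \texttt{tanh} networks with one hidden layer, which are dense in $C^1$ on compact sets \cite[Theorem 4.1]{Pi}. After multiplication by $d$, we get convergence to $\phi_\delta$ in $W^{1,4}((0,T)\times\RR^2)$. The loss is continuous in this norm for functions supported in $\bar\Om$. A diagonal argument completes the proof.
\end{proof}

\begin{Thm}\label{Q1}
We have $\inf_\theta\cE_G[\beta;\psi_\theta]=0$ if $\Om$ is Lipschitz and $\beta\ge1$, and also if $\Om$ is smooth and $\beta>\beta_-$.
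\end{Thm}

\begin{proof}
Apply Lemma \ref{approx} with $w=0$, using \ref{R1} in the first case and \ref{B1} in the second.
\end{proof}

Below the threshold $\beta_-$, the situation is reversed. The class $X^{1/2}$ in the next theorem contains the networks $d\,N_\theta$. It also contains the networks $d^{1/2}N_\theta$, which have the boundary behavior of the problem without drift.

\begin{Thm}\label{gap}
Let $\Om$ be smooth, $\psi_0\ge0$, and $0\le\beta<\beta_-$. If $\phi_j\in X^{1/2}$ and $\cE[\phi_j]\to0$, then
\[
\cE_G[\beta;\phi_j]\to\infty .
\]
Consequently, $\inf_{\phi\in X^{1/2}}\cE_G[\beta;\phi]>0$.
\end{Thm}

\begin{proof}
The second assertion follows from the first and Theorem \ref{Q2}. To prove the first, suppose that $\cE_G[\beta;\phi_j]$ is bounded along a subsequence. We pass to further subsequences without relabeling. Put $w_j=\phi_j-\psi$ and $f_j=\cR[\phi_j]$, and fix exponents
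\[
0<\kappa_1<\min\gamma<\kappa_2<\frac{1-\beta}2\le\frac12 .
\]
Choose $\tau>0$ and a compact set $\Sigma\subset(2\tau,T)\times\pa\Om$ of positive surface measure on which $\gamma<\kappa_2$.

\step{Step 1. Good boundary points.} By Theorem \ref{Q2}, $w_j$ is bounded in $L^2(0,T;\cV(\Om))$. Since $\beta<1$, H\"older's inequality and \eqref{H1} give
\[
\iint|f_jw_j|\le\|d^{\beta/2}f_j\|_T\,\|w_j\|_T^{1-\beta}\,\|d^{-1/2}w_j\|_T^\beta\to0 .
\]
Integrate \eqref{rel} from times in $(0,\tau)$ at which $\|w_j\|\to0$. We obtain
\[
\eps_j:=\frac1j+\sup_{\tau\le t\le T}\|w_j(t)\|\to0 .
\]
The measures $\mu_j=d^\beta f_j^2\,dx\,dt$ on $\Om_T$ have bounded mass. Let $\mathcal B_r(z)$ denote a space-time ball. By Vitali's covering lemma, the points $z\in\Sigma$ such that $\mu_j(\mathcal B_r(z))>\ell r^2$ for some $r$ form a set of surface measure at most $C/\ell$. Fix $\ell$ large and choose $z_j=(t_j,x_j)\in\Sigma$ outside this set. We may assume $z_j\to z_*=(t_*,x_*)\in\Sigma$. Since $d\le r$ on $\mathcal B_r(z_j)$,
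\begin{equation}\label{force}
\iint_{\mathcal B_r(z_j)\cap\Om_T}d\,f_j^2\le C\min(r^{3-\beta},1)\le Cr^{2+2\nu}\qquad(r>0,\ \nu\in\{\kappa_1,\kappa_2\}).
\end{equation}
Put $\gamma_*=\gamma(z_*)$, so that $\kappa_1<\gamma_*<\kappa_2$. We choose the axes so that $n(x_*)=-e_1$. Define
\[
A_j(r)=\frac1r\sup\big\{\|\phi_j(t)\|_{L^2(B_r(x_j))}:\ \max(\tau,t_j-r)\le t\le t_j\big\}.
\]
This function is continuous, and $A_j(r)\le\min(C_jr^{1/2},C/r)$.

\step{Step 2. Blow-up.} Let $\nu\in\{\kappa_1,\kappa_2\}$. Suppose there are $r_j>0$, $K_j\to\infty$ and $K_j'\ge1$ such that
\begin{equation}\label{hyp}
A_j(r_j)=K_jr_j^\nu,\qquad A_j(r)\le\min(K_jr^\nu,K_j'r^{\kappa_1})\ \text{ for }r\ge r_j,\qquad K_j'\eps_j^{\kappa_1/2}\to0 .
\end{equation}
Then $r_j\to0$, because $A_j(r)\le C/r$. We claim that a subsequence of
\[
\Phi_j(t,x)=\phi_j(t_j+r_jt,\,x_j+r_jx)/A_j(r_j)
\]
converges in every $L^2(Q_\lambda)$ to a \emph{nonzero} multiple of $(x_1)_+^{\gamma_*}$.

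The function $\Phi_j$ vanishes outside $\cO_j=(\Om-x_j)/r_j$, and these domains converge to $H$. In $\cO_j$ it solves
\[
\pa_t\Phi_j+(v_j'+v_j'')\cdot\na\Phi_j+\La\Phi_j=F_j .
\]
Here $v_j'$, $v_j''$ and $F_j$ are the values of $u$, $R^\perp w_j$ and $r_jf_j/A_j(r_j)$ at $(t_j+r_jt,x_j+r_jx)$. The fields $v_j'$ are uniformly bounded and converge locally uniformly to $b=u(z_*)$, and $b_1=-\cot\pi\gamma_*$.

To estimate $v_j''$, let $r\ge r_j$ and $\max(\tau,t_j-r)\le t\le t_j$. We use the $L^2$ boundedness of $R$ on the part of $w_j$ in $B_{2r}(x_j)$, and the size of its kernel on the rest. With \ref{B1} and \eqref{hyp}, this gives
\begin{align*}
\frac{\|Rw_j(t)\|_{L^2(B_r(x_j))}}r&\le C\sum_{k\ge1}\frac{\|w_j(t)\|_{L^2(B_{2^kr}(x_j))}}{2^kr}\\
&\le C\sum_{k\ge1}\min\Big(K_j'(2^kr)^{\kappa_1},\frac{\eps_j}{2^kr}\Big)\le CK_j'\eps_j^{\kappa_1/2}.
\end{align*}
In the last step we split the sum at $2^kr=\eps_j^{1/2}$. Fix $\lambda\ge1$. For large $j$ and $-2\lambda\le t\le0$, it follows that $v_j''$ satisfies the hypothesis of \ref{P4} with a constant tending to zero.

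Since $\nu<\frac12$, summing \eqref{hyp} and \eqref{force} over dyadic annuli gives, for large $j$,
\begin{equation}\label{bounds}
\sup_{-2\lambda\le t\le0}\|\chi_\lambda\Phi_j\|^2\le C\lambda^{2+2\nu},\qquad
\int_{-2\lambda}^0\int_{\cO_j}\chi_\lambda^2\,d_{\cO_j}F_j^2\le\frac{C\lambda^{2+2\nu}}{K_j^2}.
\end{equation}
The region $|x|>\mu\ge\lambda$ contributes at most $C\lambda^3\mu^{2\nu-1}$ to the first quantity, so the tails are uniformly small.

By \eqref{Cacc}, $\chi_\lambda\Phi_j$ is bounded in $L^2(-\lambda,0;H^{1/2})$. On compact subsets of $H$, the equation bounds $\pa_t\Phi_j$ in $L^2_tH^{-3}_x$. The Aubin--Lions lemma gives compactness in $L^2$ on these subsets. The embedding $H^{1/2}\subset L^4$ rules out concentration near $\pa H$. Together with the tail bound, this yields a subsequence such that, for every $\lambda\ge1$,
\[
\chi_\lambda\Phi_j\to\chi_\lambda\Phi\qquad\text{in }L^2((-2\lambda,0)\times\RR^2).
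\]
The limit satisfies the hypotheses of Theorem \ref{Liou} with $p=2+2\nu$. Hence it is a multiple of $(x_1)_+^{\gamma_*}$. If it were zero, \eqref{Cacc} and \eqref{bounds} would give $\sup_{-1\le t\le0}\|\Phi_j(t)\|_{L^2(B_1)}\to0$. But this supremum equals one. The claim follows.

\step{Step 3. Uniform decay with exponent $\kappa_1$.} We show that $S_j=\max_{r>0}r^{-\kappa_1}A_j(r)$ is bounded. Otherwise, we may assume $S_j\to\infty$. Put $K_j=\min(S_j,\eps_j^{-\kappa_1/4})$, and let $r_j$ be the largest radius with $A_j(r_j)=K_jr_j^{\kappa_1}$. Then \eqref{hyp} holds with $\nu=\kappa_1$ and $K_j'=K_j$. The limit from Step 2 satisfies
\[
\iint_{Q_\lambda}\Phi^2\le\lambda^{3+2\kappa_1}\qquad\text{for all }\lambda\ge1 .
\]
This is impossible as $\lambda\to\infty$, since $\gamma_*>\kappa_1$.

\step{Step 4. Uniform decay with exponent $\kappa_2$.} Now let $K_j=\max_{r>0}r^{-\kappa_2}A_j(r)$. The maximum is attained at some $r_j>0$ because $\kappa_2<\frac12$; this is where we use $\phi_j\in X^{1/2}$. If $K_j\to\infty$ along a subsequence, then \eqref{hyp} holds with $\nu=\kappa_2$ and $K_j'=1+S_j$. The limit now satisfies
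\[
\iint_{Q_\lambda}\Phi^2\le\lambda^{3+2\kappa_2}\qquad\text{for all }\lambda>0 .
\]
This is impossible as $\lambda\to0$, since $\gamma_*<\kappa_2$.

Therefore $A_j(r)\le Cr^{\kappa_2}$ uniformly in $j$. Letting $j\to\infty$, we get
\[
\|\psi(t_*)\|_{L^2(B_r(x_*))}\le Cr^{1+\kappa_2}\qquad\text{for all }r>0 .
\]
This contradicts \ref{B3}, applied with an exponent in $(\gamma_*,\kappa_2)$.
\end{proof}

\begin{rem}
Minimize $\cE_G[\beta;\cdot]$ over any sequence of classes of networks containing zero. The minimizers have bounded loss. Under the hypotheses of Theorem \ref{gap}, no subsequence of them converges to $\psi$. The same is true for any larger loss that is finite at zero. In particular, measuring the residual in a higher Sobolev norm, or adding a penalty as in \cite{AHL}, does not help.
\end{rem}

Outflow thus prevents the weight from being too large near the boundary. Inflow prevents it from being too small.

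\begin{Thm}\label{fail}
Let $\Om$ be smooth, $u\cdot n\not\equiv0$ on $[0,T]\times\pa\Om$, and $\beta>\beta_+$. Then there is no constant $C$ such that $\cE[\psi_\theta]\le C\cE_G[\beta;\psi_\theta]$ for all $\theta$.
\end{Thm}

\begin{proof}
Suppose there is such a constant. Let $\cL w=Lw+R^\perp w\cdot\na\psi$ be the linearized operator. We apply Lemma \ref{approx} to $\psi+\eps w$, divide by $\eps$, and let $\eps\to0$. This gives
\begin{equation}\label{lin}
\|w\|_T\le C\|d^{\beta/2}\cL w\|_T,\qquad w\in C_c^\infty((0,T]\times\Om).
\end{equation}

\step{Step 1. Energy solutions.} Write $\cV=\cV(\Om)$. Since $u$ is bounded and divergence-free, $u\cdot\na$ is skew-symmetric and maps $H^1\to L^2$ and $L^2\to H^{-1}$. By interpolation, it maps $H^{1/2}\to H^{-1/2}$. With \eqref{lower}, the spatial parts of $\cL$ and $L^*$ define bounded forms on $\cV$ that satisfy G\aa rding's inequality. By Lions' theorem \cite[Chapter 3]{LM}, the problems
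\[
\cL w=f,\quad w(0)=0,\qquad\text{and}\qquad L^*g=1,\quad g(T)=0,
\]
have solutions in $L^2(0,T;\cV)\cap H^1(0,T;\cV')$ for each $f\in C_c^\infty(\Om_T)$.

We claim that \eqref{lin} holds for this $w$. First we cut it off:
\[
\cL(\eta_\delta w)-\eta_\delta f=(u\cdot\na\eta_\delta)w+\big(R^\perp(\eta_\delta w)-\eta_\delta R^\perp w\big)\cdot\na\psi+[\La,\eta_\delta]w .
\]
The multipliers $\eta_\delta$ are uniformly bounded on $L^2(\Om)$ and $H^1_0(\Om)$, hence on $\cV$, and they converge strongly to the identity. By \eqref{H1} and \eqref{lower}, the first two terms tend to zero in the norm $\|d^{1/2}\cdot\|_T$.

The commutator has kernel $(\eta_\delta(x)-\eta_\delta(y))/(2\pi|x-y|^3)$. The part with $|x-y|<\delta$ is supported where $d(x),d(y)\le C\delta$. By Taylor's formula, as in \ref{P3}, it has $L^2$ operator norm at most $C/\delta$. Its contribution to $\|d^{\beta/2}[\La,\eta_\delta]w\|_T$ is thus at most $C\delta^{(\beta-1)/2}\|d^{-1/2}w\|_T$. On the support of the remaining part, $d(x),d(y)\le C|x-y|$. After multiplication by $d(x)^{\beta/2}d(y)^{1/2}$, that part is bounded by $C|x-y|^{(\beta-5)/2}$, which is locally integrable since $\beta>1$. It tends to zero pointwise in $\Om\times\Om$, so dominated convergence applies. We conclude that $\|d^{\beta/2}(\cL(\eta_\delta w)-f)\|_T\to0$.

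Next we mollify $\eta_\delta w$ in $x$. By \ref{R2}, $u$ is locally Lipschitz in $x$ inside $\Om$. Friedrichs' commutator lemma and \eqref{lower} therefore give convergence of the images under $\cL$ in the norm $\|d^{1/2}\cdot\|_T$. By the equation, the mollified functions lie in $H^1(\Om_T)$. They vanish at $t=0$ and near $\pa\Om$, so they are $H^1$ limits of functions in $C_c^\infty((0,T]\times\Om)$. This proves
\begin{equation}\label{lin2}
\|w\|_T\le C\|d^{\beta/2}f\|_T .
\end{equation}

\step{Step 2. Duality.} Since $\beta>3-2\max\gamma$ and $\max\gamma>\frac12$, we can choose $z_0\in(0,T)\times\pa\Om$ and $\kappa\in(0,1)$ with
\[
\gamma(z_0)>\frac12,\qquad1-\gamma(z_0)<\kappa<\frac{\beta-1}2 .
\]
Let $\zeta\ge0$ be smooth, equal to one near $z_0$, and supported in a small neighborhood of $z_0$. Where $\zeta\ne0$ in $\Om_T$, we have $L^*\tilde d^\kappa<0$ by \eqref{indicial}, and $|\na\psi|\le Cd^{-1/2}$ by \ref{B2} and \ref{R2}.

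The commutator $[L^*,\zeta]$ is bounded on $L^2$ and maps the H\"older function $\tilde d^\kappa$ to a bounded function. Hence $L^*(\zeta\tilde d^\kappa-Cg)\le0$ for large $C$. Testing with the positive part of $\zeta\tilde d^\kappa-Cg$ gives $\zeta\tilde d^\kappa\le Cg$.

The function $G=\zeta g$ therefore satisfies $G\ge cd^\kappa$ near $z_0$. Moreover, $L^*G=\zeta+[L^*,\zeta]g\in L^2(\Om_T)$, and $G\na\psi\in L^2(\Om_T)$ by \eqref{H1}. Integrating by parts and using \eqref{lin2}, we find
\[
\Big|\iint fG\Big|=\Big|\iint w\,L^*G+\iint G\,R^\perp w\cdot\na\psi\Big|\le C\|w\|_T\le C\|d^{\beta/2}f\|_T
\]
for every $f\in C_c^\infty(\Om_T)$. Thus $d^{-\beta/2}G\in L^2(\Om_T)$. This is impossible, because $2\kappa-\beta<-1$.
\end{proof}

\begin{cor}\label{unique}
Let $\Om$ be smooth, $T>0$ and $\beta\ge0$. Questions {\bf Q1} and {\bf Q2} both have positive answers for all $\psi_0\in C_c^\infty(\Om)$ if and only if $\beta=1$. For $\beta=0$, {\bf Q1} has a negative answer for a relatively open and dense set of nonnegative data.
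\end{cor}

\begin{proof}
Theorems \ref{Q2} and \ref{Q1} cover $\beta=1$. For the converse, note that $R^\perp\psi_0\cdot n$ is, up to sign, the tangential derivative of $\La^{-1}\psi_0$ along $\pa\Om$. Choose $y\in\Om$ such that $|x-y|$ is not locally constant on $\pa\Om$. If $\varphi\ge0$ is a smooth function approximating the Dirac mass at $y$ closely enough, then $R^\perp\varphi\cdot n\not\equiv0$. This function has mean zero, so it takes both signs.

For $\psi_0=A\varphi$, evaluating \eqref{betas} at $t=0$ shows that $\beta_\pm\to1$ as $A\to\infty$. Theorems \ref{gap} and \ref{fail} then exclude every $\beta\ne1$.

Finally, the condition $R^\perp\psi_0\cdot n\not\equiv0$ implies $\beta_->0$. It is an open condition, and if it fails for $\psi_0$, it holds for $\psi_0+\eps\varphi$ for every $\eps>0$.
\end{proof}

\subsection{Conclusion}
The exterior Dirichlet problem for the critical SQG equation is globally well posed for smooth compactly supported data. In smooth domains, for generic nonnegative data, unweighted residual minimization over networks that satisfy the exterior condition does not converge to its solution. Weighting the squared residual by the distance to the boundary restores convergence for all smooth compactly supported data, with a linear error bound that is uniform in time.

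Our results concern the exact integrals in the loss, not quadrature or training. We have not decided {\bf Q1} at $\beta=\beta_-$, {\bf Q2} for $1<\beta\le\beta_+$, or the gap for data that change sign. We have also not treated exterior conditions imposed through a penalty.

\end{document}
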